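# Learnability of Weighted Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a finite structure with finitely many predicates, each taking algebraic complex values. A conjunctive query then defines a function, obtained by multiplying its atoms and summing over its bound variables. This setting includes bag semantics, marginals of graphical models with hidden variables, and amplitudes of quantum circuits. For every such structure, we classify the problem of learning the exact values of an unknown query. If a decidable condition called *torsion balance* holds, then queries are exactly learnable in polynomial time with improper equivalence queries, and the number of equivalence queries is bounded independently of the number of bound variables. Otherwise they are not polynomially predictable, even with value queries, unless $\mathrm{P}^{\#\mathrm P}\subseteq\mathrm{P/poly}$. Barring this collapse, learning is therefore feasible exactly when the counting constraint satisfaction problem is. The algorithm rests on an unconditional structure theorem: torsion balance holds if and only if there is a constant $d$ such that every definable function is, on its support, a product of functions of at most $d$ variables.

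**Keywords:** exact learning, conjunctive queries, counting constraint satisfaction, dichotomy theorems, universal algebra

## 1. Introduction

We first describe the problem, then the earlier work that bears on it, and then our results.

### 1.1. Overview

Chen and Valeriote (2019) determined, under cryptographic assumptions, the finite structures over which the solution space of an unknown conjunctive query can be learned. A solution space records only whether an assignment extends to the bound variables. In many applications, the quantity of interest is the number of extensions, or their total weight. A query is then read as an expression such as

$$\phi(x_1,x_2)=\sum_{y_1,y_2} w(x_1,y_1)\,w(y_1,y_2)\,w(y_2,x_2),$$

where $w$ is supplied by a fixed *weighted structure* $\mathbf B$.

**Example 1** Replace each relation of a relational structure by its indicator function. A query then returns the multiplicity of each answer, as in the bag semantics of databases.

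**Example 2** With nonnegative weights, queries define unnormalized marginals of Markov random fields with hidden variables. The weight $w(x,y)=1+[x=y]$ on $\{0,1\}$ gives ferromagnetic Ising models.

**Example 3** With complex weights, queries express the path sums of quantum circuits. The weights $(-1)^{xy}$ and $i^x$ on $\{0,1\}$ give scalar multiples of stabilizer states.

We ask for which $\mathbf B$ the function defined by an unknown query can be learned efficiently. The learner never sees the bound variables, which may greatly outnumber the free ones. With complex weights, their contributions can also cancel.

### 1.2. Related Previous Work

The unweighted classification began with Dalmau (1999). Its positive side was developed by Bulatov et al. (2007) and Idziak et al. (2010), and its negative side was completed by Chen and Valeriote (2019). The boundary there is congruence modularity. It differs from the boundary for evaluating a known query: Horn queries are easy to evaluate and cryptographically hard to learn.

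Evaluating a known weighted query is the counting constraint satisfaction problem $\#\mathrm{CSP}(\mathbf B)$. Its dichotomy was proved for relations by Bulatov (2013) and Dyer and Richerby (2013), for nonnegative weights by Cai et al. (2016), and for complex weights by Cai and Chen (2017). The algorithm of Cai and Chen processes the variables of a given query one at a time. It does not provide a description of the resulting function whose length is controlled by the number of free variables.

Such descriptions are known in two tractable cases. With nonnegative weights, definable functions are products of unary functions on their supports (Cai et al., 2016). On a two-element universe, binary factors suffice, by the classification of Cai et al. (2014) and the normal form for stabilizer states (Dehaene and De Moor, 2003). We know of no earlier description for general complex weights, and of no earlier learnability classification for weighted structures. A recent preprint on bag semantics (arXiv:2612.30514) studies a different problem, that of fitting examples in which the database varies.

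### 1.3. Contributions

We prove a learnability dichotomy for all finite structures with finitely many algebraic weight functions (Theorem 9). It concerns exact values and allows arbitrary efficiently evaluable hypotheses. Its negative side needs only the worst-case assumption $\mathrm{P}^{\#\mathrm P}\not\subseteq\mathrm{P/poly}$. Under this assumption, weighted queries have no gap between evaluation and learning of the kind that Horn queries exhibit.

The main step is an unconditional characterization of the tractable structures (Theorem 10). They are exactly those in which summing over hidden variables creates, on the support, only interactions of bounded order. This extends the two normal forms above to all finite universes and all algebraic weights.

To prove it, we show that the phases of a definable function satisfy a fixed functional equation over a Mal'tsev algebra. We solve that equation along a chain of congruences of bounded length, using a Sylow subgroup at each step.

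Several ingredients are borrowed.

- Turning identities between partition functions into automorphisms goes back to Lovász (2006); see also Young (2022). Dyer and Richerby applied this idea to their balance condition, which ours extends.
- The relation of proportionality between rows, and the counting algorithm in Section 6, come from Cai and Chen. We include a short proof of their dichotomy to identify its boundary with ours.
- Products over a $p$-group were related to low-degree polynomials by Barrington et al. (1990).
- Our learner combines signatures (Bulatov et al., 2007) with integer lattices (Helmbold et al., 1992).
- That learnable concepts have small circuits is due to Schapire (1990).

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $[P]$ for the truth value of a condition $P$. Operations are applied to tuples coordinatewise. The *support* of a function is the set on which it is nonzero.

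### 2.1. Function Learning

A learner receives the arity $n$ of an unknown function $F$ and a bound $s\ge n$ on the size of a query defining it.

An *equivalence query* presents a hypothesis $H$ that can be evaluated in polynomial time. The reply either confirms that $H=F$ or gives a pair $(x,F(x))$ with $H(x)\ne F(x)$. A class is *polynomially exactly learnable* if some learner using only these queries obtains confirmation in time polynomial in $s$.

A *predictor* also receives $\epsilon>0$. It may draw examples $(x,F(x))$, with $x$ taken from an unknown distribution. It may also make *value queries*, which return $F(x)$ at a chosen $x$. It then receives a fresh point from the distribution and, with no further oracle calls, must output its value with probability at least $1-\epsilon$. A class is *polynomially predictable with value queries* if this can be done for all targets and distributions in time polynomial in $s$ and $1/\epsilon$.

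An exact learner yields a predictor that needs no value queries, by testing its hypotheses on random examples (Angluin, 1988).

### 2.2. Problems

A *weighted structure* $\mathbf B$ consists of a finite nonempty set $B$ and finitely many functions $w:B^k\to\mathbb C$ with algebraic values. These values generate a number field $\mathbb K$, whose elements we write in a fixed rational basis. Let $N$ be the number of roots of unity in $\mathbb K$.

An *atom* has the form $w(v_1,\dots,v_k)$ or $[v=v']$. A *query* is a product of atoms, summed over some of its variables. Repeated atoms and empty products are allowed. The size of a query is its number of variables and atoms, and the function of its free variables is called *definable*.

Let $\mathcal C_{\mathrm{WCQ}}(\mathbf B)$ be the problem of learning definable functions. The problem $\#\mathrm{CSP}(\mathbf B)$ is to evaluate a given query with no free variables.

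**Definition 1** *Let $R\subseteq B^n$ and let $Z$ be an abelian group. A function $f:R\to Z$ has* degree at most $d$ *if it agrees on $R$ with a sum of functions $B^n\to Z$, each depending on at most $d$ coordinates. The degree of a complex-valued function is the degree of its restriction to its support, viewed as a map into the multiplicative group $\mathbb C^\times$.*

Splitting the variables of a function into two tuples turns it into a matrix $F(x,u)$.

**Definition 2** *A function $F$ is* torsion-balanced *if, for every such split, the cross-ratio*

$$\frac{F(x,u)\,F(x',u')}{F(x,u')\,F(x',u)}$$

*is a root of unity whenever $F(x,u)$, $F(x,u')$ and $F(x',u)$ are nonzero. A structure is torsion-balanced if all its definable functions are.*

In particular, the support of such a function is *rectangular*: if three entries of a $2\times2$ submatrix are nonzero, so is the fourth.

Our source of hardness is the following theorem.

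**Theorem 3** *(Bulatov and Grohe, 2005) Let $A$ be a symmetric matrix indexed by $X$, with positive rational entries and rank at least two. Computing*

$$Z_A(\Gamma)=\sum_{h:V(\Gamma)\to X}\ \prod_{ij\in E(\Gamma)}A(h(i),h(j))$$

*for a given multigraph $\Gamma$ is $\#\mathrm P$-hard under polynomial-time Turing reductions.*

## 3. Symmetries and Algebras

This section turns torsion balance into a finite condition (Section 3.1) and extracts the algebra used in the structure theorem (Section 3.2).

### 3.1. Symmetries

Let $\sigma:B^r\to B^r$ be a bijection with components $\sigma_1,\dots,\sigma_r$. It *preserves* $F:B^n\to\mathbb C$ if

$$\prod_{j=1}^r F(\sigma_j(x^1,\dots,x^r))=\prod_{j=1}^r F(x^j)\qquad\text{for all }x^1,\dots,x^r\in B^n. \tag{1}$$

Write $\mathcal W(\sigma)$ for the set of functions it preserves. Call $\sigma$ a *symmetry* of $\mathbf B$ if it preserves every weight function.

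**Lemma 4** *The set $\mathcal W(\sigma)$ is closed under definition by queries. If $F\in\mathcal W(\sigma)$ and $\chi$ is a homomorphism from the group generated by the nonzero values of $F$ to $\mathbb C^\times$, then $\chi\circ F\in\mathcal W(\sigma)$, where $\chi(0)=0$.*

**Proof** Equation (1) survives products, substitutions of variables, and application of $\chi$. Equality is preserved because $\sigma$ is injective. For summation over a variable, expand the product of $r$ sums as one sum over $B^r$ and reindex it by $\sigma$. ∎

Thus $\mathcal W(\sigma)$ contains, along with $F$, the indicator of its support. It also contains the function $F^-$ obtained by inverting the nonzero values of $F$.

**Lemma 5** *Suppose that $x^1,\dots,x^r,y^1,\dots,y^r\in B^n$ satisfy $\prod_jF(x^j)=\prod_jF(y^j)$ for every definable $n$-ary $F$. Then some symmetry $\sigma$ satisfies $\sigma_j(x^1,\dots,x^r)=y^j$ for all $j$.*

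**Proof** Give $E=B^r$ the weights obtained by multiplying the weights of the $r$ components. The two lists are tuples $\bar x,\bar y\in E^n$. By hypothesis, every query over $E$ has the same value at both.

Take $n$ free variables and a further variable $z_e$ for each $e\in E$. Let $\kappa$ be the indicator of the assignments at which every atom in these variables has the same value as at $(\bar x,(e)_{e\in E})$. Each atom takes finitely many values, so $\kappa$ is a polynomial in the atoms. Hence $\sum_z\kappa$ is a linear combination of queries.

This sum is positive at $\bar x$, and therefore at $\bar y$. Choose $z$ with $\kappa(\bar y,z)=1$. The equality atoms show that $e\mapsto z_e$ is a bijection carrying $\bar x$ to $\bar y$. The other atoms show that it is a symmetry. ∎

**Proposition 6** *Torsion balance of a weighted structure is decidable. If it holds, there is a symmetry $\sigma$ such that all members of $\mathcal W(\sigma)$ are torsion-balanced.*

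**Proof** Let $a,b,c,d$ be the values of $F$ at $(x,u),(x,u'),(x',u),(x',u')$. The identity

$$a^{N+1}bc\,d^N=a\,b^{N+1}c^{N+1}, \tag{2}$$

required for all splits and arguments, implies torsion balance. For $\mathbb K$-valued functions it is equivalent to torsion balance.

Each side of (2) is the product of $F$ over a list of $2N+3$ tuples. Choose $x,x'$ so that $(x_i,x_i')$ runs through all of $B^2$, and choose $u,u'$ likewise. If $\mathbf B$ is torsion-balanced, Lemma 5 gives a symmetry carrying the first list to the second.

Conversely, such a symmetry does the same for every choice of $x,x',u,u'$, since it acts coordinatewise. All functions that it preserves then satisfy (2), and these include the definable ones. Its existence can be checked by finite search. ∎

### 3.2. Algebras

In this subsection $\mathbf B$ is torsion-balanced, and $\mathcal W=\mathcal W(\sigma)$ is given by Proposition 6.

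A *Mal'tsev operation* satisfies $m(x,y,y)=m(y,y,x)=x$. The congruences of an algebra with such an operation permute, so $\alpha\vee\beta=\alpha\circ\beta$. For a matrix $F(x,u)$, let $\Omega_F$ consist of the pairs $(x,x')$ whose rows are nonzero and proportional.

**Proposition 7** *There is a Mal'tsev operation $m$ on $B$ that preserves the support of every $F\in\mathcal W$, and preserves $\Omega_F$ for every split of its variables.*

**Proof** The indicators of the supports belong to $\mathcal W$ and are nonnegative. Consequently the supports are closed under ordinary conjunctive definitions.

The tables of the ternary operations preserving all supports form a relation that is conjunctively definable from finitely many supports. Record each such operation by two tuples: its values at $(a,b,b)$ and its values at $(b,b,a)$, both indexed by $(a,b)\in B^2$. The resulting relation is a support, so it is rectangular. The three projections give its elements $(\bar a,\bar b)$, $(\bar b,\bar b)$ and $(\bar b,\bar a)$. It therefore contains $(\bar a,\bar a)$, which comes from a Mal'tsev operation $m$.

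It remains to show that $\Omega_F$ is a support. Put

$$E(x,x')=\sum_uF(x,u)F^-(x',u).$$

This function is in $\mathcal W$, and it vanishes if the two rows have disjoint supports. Otherwise the rows have the same support $U$, and $F(x,u)/F(x',u)=c\,\gamma(u)$ on $U$, with $c\ne0$ and $|\gamma(u)|=1$. Let $S=\sum_{u\in U}\gamma(u)$. The submatrix of $E$ on $x,x'$ is

$$\begin{pmatrix}|U|&cS\\ c^{-1}\overline S&|U|\end{pmatrix}.$$

If $S\neq0$, its cross-ratio $|U|^2/|S|^2$ is a positive root of unity. Then $|S|=|U|$, so $\gamma$ is constant. Conversely, a constant $\gamma$ gives $S\ne0$. Thus $\Omega_F$ is the support of $E$. ∎

We next obtain a second symmetry. For an array $z=(z_{ls})$, with $l\in[4]$ and $s\in\{0,1\}$, define two lists of length twelve. Both begin with the eight entries of $z$ in a fixed order. The list $\Lambda(z)$ continues with $z_{10},z_{30},z_{21},z_{41}$. The list $\Lambda'(z)$ continues with $z_{11},z_{31},z_{20},z_{40}$.

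**Proposition 8** *There is a symmetry $\rho:B^{12}\to B^{12}$ with $\rho(\Lambda(z))=\Lambda'(z)$ for every array of either of the following forms:*

1. *$z_{ls}=y_l$, where $y_4=m(y_1,y_2,y_3)$;*
2. *$z_{ls}=a_s$.*

**Proof** Take tuples $y_1,y_2,y_3,a_0,a_1$. Set $y_4=m(y_1,y_2,y_3)$ and $z_{ls}=(y_l,a_s)$. We claim that every definable $F$ has the same product over $\Lambda(z)$ as over $\Lambda'(z)$. Both products vanish if some $F(z_{ls})$ does, so suppose that none does.

Let $H((x,x'),u)=F(x,u)F(x',u)$. The relation $\Omega_H$ contains

$$((y_1,y_2),(y_1,y_2)),\qquad((y_2,y_2),(y_2,y_2)),\qquad((y_2,y_3),(y_3,y_2)).$$

Applying $m$ shows that it contains $((y_1,y_3),(y_4,y_2))$. Comparing these two proportional rows at $a_0$ and $a_1$ proves the claim.

Now let the coordinates of $(y_1,y_2,y_3)$ run through $B^3$ and those of $(a_0,a_1)$ through $B^2$, and apply Lemma 5. ∎

Define $\mathbb A=(B;m,\rho_1,\dots,\rho_{12})$. Constant arrays show that $\mathbb A$ is idempotent. The equations of Proposition 8 are identities of $\mathbb A$, so they hold in every quotient of a subalgebra of a power of $\mathbb A$. By Proposition 7 and (1), every nonempty support of a definable function is such a subalgebra.

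## 4. Main Theorems

We state the results here and indicate where their parts are proved.

**Theorem 9** *Let $\mathbf B$ be a weighted structure.*

- *If $\mathbf B$ is torsion-balanced, then $\mathcal C_{\mathrm{WCQ}}(\mathbf B)$ is polynomially exactly learnable. The learner makes $O(n^d\log(n+1))$ equivalence queries, where $d$ depends only on $\mathbf B$. For nonnegative weights one may take $d=1$.*
- *Otherwise, $\mathcal C_{\mathrm{WCQ}}(\mathbf B)$ is not polynomially predictable with value queries unless $\mathrm P^{\#\mathrm P}\subseteq\mathrm{P/poly}$.*

**Theorem 10** *A weighted structure is torsion-balanced if and only if its definable functions have bounded degree.*

**Proof** (Theorems 9 and 10) The two directions of Theorem 10 are Theorem 12 and Proposition 19. The two parts of Theorem 9 are Theorems 16 and 21. ∎

**Corollary 11** *Assume $\mathrm P^{\#\mathrm P}\not\subseteq\mathrm{P/poly}$. For a weighted structure $\mathbf B$, the following are equivalent.*

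1. *$\mathcal C_{\mathrm{WCQ}}(\mathbf B)$ is polynomially exactly learnable.*
2. *$\mathcal C_{\mathrm{WCQ}}(\mathbf B)$ is polynomially predictable with value queries.*
3. *$\#\mathrm{CSP}(\mathbf B)$ is solvable in polynomial time.*
4. *The definable functions have bounded degree.*
5. *$\mathbf B$ is torsion-balanced.*

**Proof** Combine Theorems 9 and 10 with Proposition 17 and Theorem 21. ∎

The structure of Example 3 is learnable, since its definable functions have affine supports and nonzero values that differ by powers of $i$. The Ising structure of Example 2 has cross-ratio $4$, so it falls on the hard side. So does $(\{0,1\},\le)$ under bag semantics, since $\le$ is not rectangular. The solution spaces of this last structure are learnable, because it has a majority polymorphism.

If predictors may be nonuniform, the complexity assumption is also necessary. Indeed, if $\mathrm P^{\#\mathrm P}\subseteq\mathrm{P/poly}$, then polynomial-size circuits can evaluate queries and can find a query of size at most $s$ consistent with a sample. There are $2^{O(s\log s)}$ such queries, so a polynomial sample suffices for prediction.

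## 5. Bounded Degree From Torsion Balance

This section proves the structure theorem on which the learner depends.

**Theorem 12** *If $\mathbf B$ is torsion-balanced, there is a constant $d\ge1$ such that every definable function has degree at most $d$. For nonnegative weights one may take $d=1$.*

The difficulty lies in the roots of unity. Fix a power $q$ of a prime $p$. We study functions $f:R\to\mathbb Z_q$, where $R$ is a subalgebra of $\mathbb A^n$. All bounds below are independent of $n$ and $R$.

We regard $R^r$ as a subset of $(B^r)^n$, so degree is also defined for functions on $R^r$. Composition with a coordinatewise map does not raise degree. Multiplication by a function of one coordinate raises it by at most one.

Let $\eta_i$ be the kernel of the $i$th projection of $R$. Since $|R/\eta_i|\le|B|$, we can choose congruences

$$\eta_i=\varepsilon_i^0\le\varepsilon_i^1\le\dots\le\varepsilon_i^{|B|}=R^2$$

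in which each step is an equality or a cover. Put $\theta^j=\bigwedge_i\varepsilon_i^j$. Then $\theta^0$ is equality and $\theta^{|B|}=R^2$.

A function is *$\theta$-invariant* if it is constant on the classes of $\theta$. A map $\tau(x)=m(x,u,v)$ is an *elementary translation over $\theta$* if $(u,v)$ lies in a congruence $\beta$ of $R$ such that $\beta\wedge\eta_i\le\theta$ for some $i$.

**Lemma 13** *For each $k$ there is $k'$, depending only on $k$, $q$ and $|B|$, with the following property. Suppose that $f:R\to\mathbb Z_q$ is $\theta^j$-invariant, and that $f\circ\tau-f$ has degree at most $k$ for every elementary translation $\tau$ over $\theta^j$. Then there is a $\theta^{j+1}$-invariant $f'$ such that $f'-f$ has degree at most $k'$.*

**Proof** Write $\theta,\varepsilon_i$ for the congruences at level $j$, and $\theta^+,\varepsilon_i^+$ for those at level $j+1$. We may assume $\theta\ne\theta^+$.

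*Step 1: independent coordinates.* Choose a minimal $I\subseteq[n]$ with $\theta^+\wedge\bigwedge_{i\in I}\varepsilon_i=\theta$. Write $\bar x=(x/\varepsilon_i)_{i\in I}$. The entry $\bar x_i$ depends only on $x_i$. Within a $\theta^+$-class, $\bar x$ determines the $\theta$-class of $x$, and hence determines $f(x)$.

For $i\in I$, put

$$\beta_i=\theta^+\wedge\bigwedge_{l\in I\setminus\{i\}}\varepsilon_l.$$

Then $\beta_i\wedge\varepsilon_i=\theta$ and $\beta_i\le\varepsilon_i^+$. Minimality of $I$ gives $\beta_i\not\le\varepsilon_i$. Hence $\varepsilon_i^+$ covers $\varepsilon_i$, and

$$\varepsilon_i^+=\beta_i\vee\varepsilon_i=\beta_i\circ\varepsilon_i. \tag{3}$$

Let $\mathcal T$ be the monoid generated by the maps $m(\cdot,u,v)$ with $(u,v)\in\beta_i$ and $i\in I$. These generators are elementary translations over $\theta$. Every $\pi\in\mathcal T$ acts coordinatewise, respects all congruences, and maps each $\theta^+$-class into itself. Moreover,

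$$\deg(f\circ\pi-f)\le k. \tag{4}$$

This follows by induction from $f\circ\tau\pi-f=(f\circ\tau-f)\circ\pi+(f\circ\pi-f)$.

Let $\Phi(\pi)$ be the tuple of maps that $\pi$ induces on the sets $R/\varepsilon_i$, for $i\in I$. A generator coming from $\beta_i$ acts trivially on all these sets except the $i$th. Therefore $\Phi(\mathcal T)$ is a direct product $\prod_{i\in I}T_i$ of monoids. By (3) and $m(u,u,v)=v$, the monoid $T_i$ can send any element of $R/\varepsilon_i$ to any other in the same $\varepsilon_i^+$-class.

*Step 2: a $p$-group of translations.* Choose an idempotent $e_i$ in the minimal ideal of the finite monoid $T_i$. Then $G_i=e_iT_ie_i$ is a group with identity $e_i$. Let $P_i$ be a Sylow $p$-subgroup of $G_i$. Put $e=(e_i)_{i\in I}$, $G=\prod_iG_i$ and $P=\prod_iP_i$.

Let $Q$ be a smallest subsemigroup of $\mathcal T$ with $\Phi(Q)=P$. For $\pi\in Q$, both $\pi Q$ and $Q\pi$ are subsemigroups mapping onto $P$, so both equal $Q$. Thus $Q$ is a group. A Sylow $p$-subgroup of $Q$ also maps onto $P$, so $Q$ is a $p$-group.

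*Step 3: moving to an orbit representative.* Choose a representative of each set of the form $P_ia$, where $a\in R/\varepsilon_i$. Choose $\pi_{i,a}\in Q$ so that the $i$th component of $\Phi(\pi_{i,a})$ sends $a$ to the representative of $P_ia$, and the $l$th component is $e_l$ for $l\ne i$. List $I$ as $i_1,\dots,i_t$, and define

$$s_0(x)=x,\qquad s_l(x)=\pi_{i_l,\bar x_{i_l}}(s_{l-1}(x)),\qquad s=s_t.$$

The tuple $s(x)$ lies in the $\theta^+$-class of $x$, and $s(x)/\varepsilon_i$ is the representative of $P_i\bar x_i$. So, on each $\theta^+$-class, $f(s(x))$ depends only on the set $P\bar x$.

We claim that $f\circ s-f$ has bounded degree. We have

$$f(s(x))-f(x)=\sum_{l=1}^t\sum_a[\bar x_{i_l}=a]\,(f\circ\pi_{i_l,a}-f)(s_{l-1}(x)). \tag{5}$$

By (4), it suffices to bound the degree of $g\circ s_l$ when $l\ge1$ and $g$ depends only on a set $J$ of at most $k$ coordinates.

On the projection of $R$ to $J$, the group $Q$ induces a $p$-group $Q_J$ of maps. This projection has at most $|B|^k$ elements, so $Q_J$ has bounded order. The augmentation ideal of the group ring $\mathbb Z_q[Q_J]$ is nilpotent. Its $c$th power therefore vanishes for some $c$ depending only on $k$, $q$ and $|B|$.

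Now $s_l(x)_J=\gamma_l\cdots\gamma_1x_J$, where each $\gamma_h\in Q_J$ depends on one coordinate of $x$. In the group ring, write $\gamma_h=1+(\gamma_h-1)$ and expand the product. Every surviving term involves fewer than $c$ of the $\gamma_h$. For each value of $x_J$, extend $\gamma\mapsto g(\gamma x_J)$ linearly to the group ring. Applying this map to the expansion writes $g\circ s_l$ as a sum of functions of at most $k+c-1$ coordinates. By (5), $\deg(f\circ s-f)\le k+c$.

*Step 4: averaging.* Choose $Y\subseteq\mathcal T$ that $\Phi$ maps bijectively onto a set of representatives of the cosets $P\gamma$ in $G$. The number $|Y|$ is invertible in $\mathbb Z_q$. Set

$$f'(x)=|Y|^{-1}\sum_{\pi\in Y}f(s(\pi x)).$$

Then $f'-f$ is the average of the functions $(f\circ s-f)\circ\pi+(f\circ\pi-f)$. It has degree at most $k+c$.

Finally, let $x,y$ lie in one $\theta^+$-class. By Step 1, some $\mu\in\prod_iT_i$ sends $e\bar x$ to $\bar y$. The element $\gamma_0=e\mu e$ of $G$ satisfies $\gamma_0\bar x=e\bar y$. Hence $P\gamma\bar y=P\gamma\gamma_0\bar x$ for all $\gamma\in G$. Right multiplication by $\gamma_0$ permutes the cosets $P\gamma$. By Step 3, the sums defining $f'(x)$ and $f'(y)$ have the same terms. ∎

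We apply this lemma to two operators, neither of which raises degree:

$$\delta f(x,y,z)=f(m(x,y,z))-f(x)+f(y)-f(z),$$

$$Lf(x^1,\dots,x^{12})=\sum_{j=1}^{12}f(\rho_j(x^1,\dots,x^{12}))-\sum_{j=1}^{12}f(x^j).$$

**Lemma 14** *If $\delta f$ has degree at most $k$, then the degree of $f$ is bounded in terms of $k$, $q$ and $|B|$.*

**Proof** We construct $\theta^j$-invariant functions $f_j$ with $f-f_j$ of bounded degree, starting from $f_0=f$. Given $f_j$, the function $\delta f_j=\delta f-\delta(f-f_j)$ has bounded degree. For $\tau=m(\cdot,u,v)$,

$$f_j(\tau x)-f_j(x)=\delta f_j(x,u,v)-f_j(u)+f_j(v).$$

This has bounded degree in $x$, so Lemma 13 supplies $f_{j+1}$. After $|B|$ steps we reach a constant function. ∎

**Lemma 15** *If $Lf=0$, then the degree of $f$ is bounded in terms of $q$ and $|B|$.*

**Proof** We use the same induction. Suppose that $f_j$ is $\theta^j$-invariant and $f-f_j$ has bounded degree. Then $Lf_j$ has bounded degree. Let $\tau=m(\cdot,u,v)$ be an elementary translation, with $(u,v)\in\beta$ and $\beta\wedge\eta_i\le\theta^j$. To apply Lemma 13, we must bound the degree of $\psi=f_j\circ\tau-f_j$.

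For each value $b$ of the $i$th coordinate, $R_b=\{x\in R:x_i=b\}$ is a subalgebra, because $\mathbb A$ is idempotent. Take $y_1,y_2,y_3\in R_b$ and put $y_4=m(y_1,y_2,y_3)$. Form the array

$$z_{l0}=y_l,\qquad z_{l1}=\tau y_l.$$

Modulo $\beta$, this array has the first form in Proposition 8, since $\tau y\mathrel\beta y$. Modulo $\eta_i$, it has the second form. Thus $\rho(\Lambda(z))$ and $\Lambda'(z)$ agree entrywise modulo $\beta\wedge\eta_i$, and so modulo $\theta^j$. It follows that

$$Lf_j(\Lambda(z))=\psi(y_1)-\psi(y_2)+\psi(y_3)-\psi(y_4)=-\delta\psi(y_1,y_2,y_3).$$

The list $\Lambda(z)$ is a coordinatewise function of $y_1,y_2,y_3$. Hence $\delta\psi$ has bounded degree on $R_b^3$. By Lemma 14, applied to $R_b$, the function $\psi$ has bounded degree on $R_b$. Multiplying these representations by $[x_i=b]$ and summing over $b$ bounds its degree on $R$. ∎

**Proof** (Theorem 12) First let $H\in\mathcal W$ be nonnegative. Let $H_t$ be its sum over all but the first $t$ variables. For $x$ in the support of $H$,

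$$H(x)=H_0\prod_{t=1}^n\frac{H_t(x_1,\dots,x_t)}{H_{t-1}(x_1,\dots,x_{t-1})}.$$

View $H_t\in\mathcal W$ as a matrix with columns indexed by its last variable. Two rows with intersecting supports are proportional, since the only positive root of unity is $1$. The $t$th fraction is an entry divided by its row sum, so it depends only on $x_t$. Thus $H$ is a product of positive unary functions on its support. This proves the assertion for nonnegative weights.

Now let $F$ be any nonzero definable function, with support $R$. Its nonzero values generate a finitely generated subgroup of $\mathbb K^\times$. Decompose this group as a direct product of cyclic groups, each infinite or of prime-power order dividing $N$. On $R$ we obtain

$$F(x)=\prod_h g_h^{f_h(x)},$$

where $g_h$ generates the $h$th factor and $f_h$ is $F$ followed by a homomorphism.

If $g_h$ has infinite order, then $2^{f_h}$, extended by zero, belongs to $\mathcal W$ by Lemma 4. By the first paragraph, $f_h$ is a sum of real unary functions. Fixing a logarithm of $g_h$ shows that $g_h^{f_h}$ has degree at most one.

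If $g_h$ has order $q$, then equation (1) for $\rho$ gives $Lf_h=0$. Lemma 15 bounds the degree of $f_h$, and only finitely many values of $q$ occur.

A product has degree at most the maximum of the degrees of its factors, so the theorem follows. ∎

## 6. Learning and Counting

We now derive the two algorithms for torsion-balanced structures.

**Theorem 16** *Let $\mathbf B$ be torsion-balanced, and let $d$ be as in Theorem 12. Then $\mathcal C_{\mathrm{WCQ}}(\mathbf B)$ is polynomially exactly learnable with $O(n^d\log(n+1))$ equivalence queries.*

**Proof** Let $F$ be the target and $R$ its support. The first hypothesis is zero. A counterexample to it gives a tuple $x^0\in R$. Later hypotheses use two tests.

*The support test.* The learner keeps a table, initially empty. Under a key $(t,a,b)$ it may store one pair $u,v\in R$ that agree before coordinate $t$ and satisfy $u_t=a$ and $v_t=b$.

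To test $x$, start with $y=x^0$. For $t=1,\dots,n$, if $y_t\ne x_t$, look up $(t,y_t,x_t)$ and replace $y$ by $m(y,u,v)$. This keeps $y$ in $R$ and makes it agree with $x$ through coordinate $t$. The test fails if a key is missing.

Success certifies that $x\in R$. If a tuple $x\in R$ fails, the current pair $(y,x)$ fills the missing entry. This can happen at most $n|B|^2$ times.

*The lattice test.* Let $v(x)\in\{0,1\}^D$ list the values $[x_J=a]$ for all $|J|\le d$ and $a\in B^J$. Thus $D=O(n^d)$. The learner stores examples $(x^j,F(x^j))$ with $x^j\in R$, beginning with $x^0$. It tests whether $v(x)=\sum_jc_jv(x^j)$ for some integers $c_j$, and finds them if so. This takes polynomial time. If the test succeeds and $x\in R$, Theorem 12 gives

$$F(x)=\prod_jF(x^j)^{c_j}. \tag{6}$$

*The hypothesis.* Return (6) if both tests succeed, and zero otherwise. Every counterexample then lies in $R$ and fails a test. The learner fills the missing table entry if the first test failed, and stores the example if the second failed.

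At most $D$ stored vectors raise the rank of the lattice. They generate a sublattice $\Lambda_0$ of the final lattice, of index at most $D^{D/2}$ by Hadamard's inequality. Add the other stored vectors to $\Lambda_0$ in their order of arrival. Each addition is strict, because the later rank-raising vectors are independent modulo the rational span of the earlier vectors. Each addition therefore at least halves the index. Hence $O(D\log D)$ examples are stored.

*Evaluating the product.* The exponents in (6) may be exponentially large. Write $\mathbb K=\mathbb Q(\xi)$ with $\xi$ an algebraic integer, and choose a positive integer $b$ such that all weights lie in $b^{-1}\mathbb Z[\xi]$. Then $b^sF(x)\in\mathbb Z[\xi]$, and its coordinates have $O(s)$ bits.

Choose a prime $\ell$ dividing neither $b$ nor the norm of any stored $b^sF(x^j)$. One exists among the first polynomially many primes. All stored values are units in the ring $\mathbb Z[\xi]/(\ell^k)$, for every $k$. Compute $b^s$ times (6) in this ring by repeated squaring. For a sufficiently large $k=O(s)$, the residues determine the exact coordinates. ∎

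For the counting algorithm we use the results of Bulatov and Dalmau (2006). A relation preserved by a Mal'tsev operation has a *compact representation*, a certain generating subset of linear size. Over universes of bounded size, one can do the following in polynomial time from this representation:

- test membership and, for a member, find a straight-line program that generates it;
- compute a compact representation of the projection to an initial segment of the coordinates;
- compute a compact representation of the intersection with an invariant constraint of bounded arity.

Different coordinates may range over different Mal'tsev algebras, as one sees by passing to their product.

**Proposition 17** *If $\mathbf B$ is torsion-balanced, then $\#\mathrm{CSP}(\mathbf B)$ is solvable in polynomial time.*

**Proof** Let $F_n$ be the product of the atoms of the input, and let $F_t$ be its sum over all but the first $t$ variables. For $t=n,\dots,1$, we construct an evaluator for $F_t$ and a compact representation of its support $R_t$. For $t=n$, intersect the supports of the atoms. If some $R_t$ is empty, the answer is zero.

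Suppose that level $t\ge2$ is done. Let $S$ be the projection of $R_t$ to its first $t-1$ coordinates. With the last variable indexing columns, $\Omega=\Omega_{F_t}$ is a congruence of $(S;m)$. The matrix $E$ in the proof of Proposition 7 is diagonal and nonsingular on a set of class representatives. Their rows in $F_t$ are therefore linearly independent, so $|S/\Omega|\le|B|$.

Evaluate the rows at the generators of $S$. Then apply $m$ to representatives until no new class appears. This gives a representative of every class and the operation table of $S/\Omega$. The class of any $x\in S$ can now be computed from its straight-line program, without evaluating $F_t$.

If $\hat x$ represents the class of $x$ and $F_t(\hat x,a)\ne0$, then

$$F_{t-1}(x)=F_t(x,a)\,\frac{\sum_bF_t(\hat x,b)}{F_t(\hat x,a)}.$$

Outside $S$ the value is zero. The fractions are stored, so the new evaluator calls the previous one at most once.

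The relation $R_{t-1}$ is the union of the classes with nonzero row sum. It is preserved by $m$, so these classes form a subuniverse of $S/\Omega$. Append the class as a new coordinate to the generators of $S$ and to the representatives. Since the other coordinates determine the new one, this is a compact representation. Intersect with that subuniverse and project, obtaining $R_{t-1}$.

The answer is $\sum_aF_1(a)$. ∎

## 7. Hardness From the Absence of Torsion Balance

Suppose that $\mathbf B$ is not torsion-balanced. Fix a definable matrix $F$, rows $x_0,x_1$ and columns $u_0,u_1$ witnessing this. Thus $F(x_0,u_0)$, $F(x_0,u_1)$ and $F(x_1,u_0)$ are nonzero, and the cross-ratio $\lambda$ is zero or has infinite order.

Let $\mathbb G$ be the group generated by the nonzero values of $F$. Choose a homomorphism $\nu:\mathbb G\to\mathbb Z$, with $\nu(\lambda)\ne0$ if $\lambda\ne0$. Put $M(x,u)=2^{\nu(F(x,u))}$ on the support of $F$, and $M(x,u)=0$ elsewhere. The chosen $2\times2$ submatrix of $M$ has rank two. Finally, let

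$$X=\{x:F(x,u_0)\ne0\},\qquad U=\{u:F(x_0,u)\ne0\}.$$

We pass from $F$ to $M$ by interpolation. For $g\in\mathbb G^c$ and $k\in\mathbb N^c$, write $g^k=\prod_\alpha g_\alpha^{k_\al;pha}$ for the product of the powers $g_\alpha^{k_\alpha}$.

**Lemma 18** *For distinct $g_1,\dots,g_t\in\mathbb G^c$, the $t$ vectors $(g_i^k)_{k\in[t]^c}$ are linearly independent.*

**Proof** Fix $i$. Multiply the product of the $c$ coordinate variables by, for each $j\ne i$, a polynomial of degree one that vanishes at $g_j$ but not at $g_i$. The result has all exponents in $[t]$ and is nonzero at $g_i$ alone among these points. ∎

**Proposition 19** *The definable functions of $\mathbf B$ have unbounded degree.*

**Proof** Suppose that they have degree at most $d$. For positive integers $r,k,k'$, consider the definable function

$$\sum_uF(z_0,u)^{rk'}\prod_{l=1}^rF(z_l,u)^k.$$

Let $h_{k,k'}(t)$ be its value when $t$ of $z_1,\dots,z_r$ equal $x_1$ and all other arguments equal $x_0$. Fix $t\le r-d-1$ arguments at $x_1$, and let $d+1$ further arguments vary over $\{x_0,x_1\}$. If this cube lies in the support, the alternating product over it equals $1$. In all cases, therefore, the sequence $h=h_{k,k'}$ satisfies

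$$\prod_{j=0}^{d+1}h(t+j)\cdot\Bigg(\prod_{j\text{ even}}h(t+j)^{\binom{d+1}{j}}-\prod_{j\text{ odd}}h(t+j)^{\binom{d+1}{j}}\Bigg)=0. \tag{7}$$

In the group ring $\mathbb Z[\mathbb G^2]$, let $\hat h(t)$ be the formal sum over $u$ of the pairs

$$\big(F(x_0,u)^{r-t}F(x_1,u)^t,\ F(x_0,u)^r\big),$$

omitting those with a zero entry and taking $0^0=1$. The ring homomorphism induced by $(g,g')\mapsto g^k(g')^{k'}$ sends $\hat h$ to $h_{k,k'}$. By Lemma 18, these homomorphisms have zero common kernel. Hence $\hat h$ satisfies (7).

Apply the homomorphism induced by $(g,g')\mapsto2^{\nu(g)-\nu(g')}$. It follows that (7) holds for

$$h(t)=\sum_{u\in U}a_u^t,\qquad a_u=M(x_1,u)/M(x_0,u).$$

This sequence is positive and independent of $r$, so (7) holds for all $t\ge0$. Thus $\log h(t)$ is a polynomial in $t$. With $a=\max_ua_u$, the polynomial $\log h(t)-t\log a$ is bounded on the nonnegative integers, hence constant. But $a_{u_0}\ne a_{u_1}$ gives $h(1)/a<h(0)$, a contradiction. ∎

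The next lemma adapts Schapire's theorem to our model.

**Lemma 20** *If $\mathcal C_{\mathrm{WCQ}}(\mathbf B)$ is polynomially predictable with value queries, then every function defined by a query of size $s$ has a Boolean circuit of size polynomial in $s$.*

**Proof** Fix the query and take $\epsilon=1/4$. For any distribution, we can fix the predictor's coins, examples and oracle answers so as to obtain a polynomial-size circuit with error at most $1/4$. By the minimax theorem, some distribution on circuits of this size is correct at each input with probability at least $3/4$. By a Chernoff bound and a union bound over $B^n$, the bitwise majority of some $O(n)$ of these circuits is correct everywhere. ∎

Hardness of $\#\mathrm{CSP}(\mathbf B)$ does not by itself conflict with Lemma 20, since each query may have its own circuit. We need queries that depend only on the size of a counting instance, with the instance encoded in their free variables.

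**Theorem 21** *If $\mathbf B$ is not torsion-balanced, then $\mathcal C_{\mathrm{WCQ}}(\mathbf B)$ is not polynomially predictable with value queries unless $\mathrm P^{\#\mathrm P}\subseteq\mathrm{P/poly}$. Moreover, $\#\mathrm{CSP}(\mathbf B)$ is $\#\mathrm P$-hard.*

**Proof** *A hard matrix.* Call $u\in U$ *full* if $F(x,u)\ne0$ for all $x\in X$. The column $u_0$ is full. For full $u$, put

$$\omega(u)=\big(\nu(F(x,u))-\nu(F(x_0,u))\big)_{x\in X}.$$

Choose a full $u_*$ with lexicographically largest $\omega(u_*)$, and let $b$ be the number of full columns attaining this vector. On $X\times U$, define

$$C(x,u)=\frac{M(x,u)M(x_0,u_*)}{M(x,u_*)M(x_0,u)}.$$

Those $b$ columns of $C$ consist of ones, and $C$ has rank at least two. Thus $A=CC^{\mathsf T}$ satisfies the hypotheses of Theorem 3.

*The queries.* Let $S$ be the set of slots $e=(i,j,l)$, with $1\le i\le j\le n$ and $l\in[n]$. After adding isolated vertices, each of which multiplies $Z_A$ by $|X|$, we can describe any multigraph $\Gamma$ by a subset of $S$ for some $n$ linear in its size.

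Use bound row tuples $v_1,\dots,v_n$ and bound column tuples $y_e$, for $e\in S$. Use free row tuples $z$ and $z_{e,x}$, for $e\in S$ and $x\in X$, and free column tuples $w,w'$. Form the following $c=|X|+4$ products:

$$g_1=\prod_iF(v_i,w),\qquad g_2=\prod_eF(z,y_e),\qquad g_x=\prod_eF(z_{e,x},y_e)\quad(x\in X),$$

$$g_3=\prod_{e=(i,j,l)}F(v_i,y_e)F(v_j,y_e),\qquad g_4=\prod_{e=(i,j,l)}F(v_i,w')F(v_j,w').$$

For a vector $k$ of positive integers, let $\phi_{n,k}=\sum_{v,y}g^k$. This becomes a query when each occurrence of $F$ is replaced by its definition, with fresh bound variables. It does not depend on $\Gamma$.

Encode $\Gamma$ by setting $z=x_0$, $w=u_0$ and $w'=u_*$. Set $z_{e,x}=x_0$ if the slot $e$ is occupied by an edge, and $z_{e,x}=x$ otherwise. The value of $\phi_{n,k}$ at this assignment is $\sum_{g\in\mathbb G^c}n_gg^k$, where $n_g$ counts the assignments to $v,y$ that produce $g$.

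Each entry of $g$ is a product of $O(n^3)$ values of $F$. We can therefore list polynomially many candidates for $g$, independently of $\Gamma$. By Lemma 18, linear algebra over $\mathbb K$ recovers every $n_g$ from polynomially many queries $\phi_{n,k}$, each of polynomial size.

*Recovering the partition function.* Let $t$ be the number of unoccupied slots. Compute

$$\sum_g n_g\,2^{\nu(g_3)-\nu(g_4)-2\nu(g_2)}, \tag{8}$$

summing over those $g$ with $(\nu(g_x)-\nu(g_2))_{x\in X}=t\,\omega(u_*)$.

In every assignment counted by some $n_g$, we have $v_i\in X$ and $y_e\in U$, and $y_e$ is full for every unoccupied $e$. The vector $(\nu(g_x)-\nu(g_2))_x$ is the sum of $\omega(y_e)$ over the unoccupied slots. By maximality, it equals $t\,\omega(u_*)$ exactly when each summand equals $\omega(u_*)$.

An assignment meeting these conditions contributes

$$M(x_0,u_*)^{-2|S|}\prod_{e=(i,j,l)}C(v_i,y_e)C(v_j,y_e)$$

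to (8). This expression is also correct when $g_3=0$, since it then vanishes. Summing over $y_e$ gives $A(v_i,v_j)$ for an occupied slot and $b$ for an unoccupied one. So (8) equals

$$M(x_0,u_*)^{-2|S|}\,b^t\,Z_A(\Gamma).$$

If a polynomial predictor exists, Lemma 20 gives polynomial-size circuits for all the $\phi_{n,k}$ used. Then $Z_A$ has polynomial-size circuits, and Theorem 3 gives $\mathrm P^{\#\mathrm P}\subseteq\mathrm{P/poly}$.

*Counting.* It remains to reduce evaluation of a query $\phi$ at a tuple $a$ to $\#\mathrm{CSP}(\mathbf B)$. Let $\kappa((z_e)_{e\in B})$ indicate that $e\mapsto z_e$ is an automorphism of $\mathbf B$. As in Lemma 5, $\kappa$ is a fixed polynomial in atoms. The identity

$$\sum_z\kappa(z)\,\phi(z_{a_1},z_{a_2},\dots)=|\mathrm{Aut}(\mathbf B)|\,\phi(a)$$

gives the reduction. ∎

## 8. Open Issues

We close with three questions.

1. Can the learner be made proper, so that its hypotheses are queries over $\mathbf B$?
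2. Can the assumption in Theorem 9 be weakened to $\mathrm{BPP}\ne\mathrm P^{\#\mathrm P}$?
3. What is the classification when values are required only approximately, or when queries are evaluated over a finite field or the min-plus semiring? Our proofs use exact identities in characteristic zero and do not cover these settings.
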